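# On the Necessity of Privileged Directions in Deep Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetries of a ReLU layer single out its neurons among all directions of the hidden space. We ask whether another nonlinearity could do the same work while singling out nothing. Call a direction $\varepsilon$-privileged if the best correlation between a random unit vector and its orbit under the orthogonal intertwiners is at most $\varepsilon$ on average. Consider a network with $L$ layers, of any widths and weights, built from arbitrary continuous nonlinearities that do not increase dimension. We prove that if it approximates one ReLU layer on $\mathbb R^d$, then its hidden spaces contain tight frames of $O((L/d)^{1/4})$-privileged directions of total dimension $\Omega(d)$. Both orders are optimal. The same requirement holds for robust classification of polynomially many random points. Finally, for nonlinearities that treat all coordinates alike, we prove a dichotomy: either the intertwiner group preserves the activation basis, up to the all-ones direction, or the nonlinearity is a form of layer normalization.

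## 1 Introduction

The symmetries of a system determine which of its parts can be discussed without making an arbitrary choice. In deep learning this bears on the practice of inspecting neurons one at a time. If every rotation of a hidden space can be absorbed into the adjacent weights, the architecture gives no reason to prefer a neuron to any other direction. Otherwise the layer may have a *privileged basis* [Elh+21].

Godfrey, Brown, Emerson and Kvinge [God+22] made this precise with the *intertwiner group* of a nonlinearity. They showed that for ReLU this group is the stabilizer of the coordinate rays, and proposed this as a reason why neurons are more interpretable than their random rotations [Bau+17]. Their analysis concerns activations applied coordinate by coordinate, in which the basis is present from the start. Other authors have designed activations specifically to remove it [GLW21, Bir26]. So is a privileged basis an accident of the activations in common use, or does every sufficiently expressive network need something like it? We answer this question for general continuous nonlinearities.

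**Privileged directions are necessary, at a sharp rate:** A network of depth $L$ that approximates $\mathrm{ReLU}:\mathbb R^d\to\mathbb R^d$ must have $\Omega(d)$ hidden dimensions made up of $C(L/d)^{1/4}$-privileged directions (Theorem 4.3). Extra width and large weights do not help. Conversely, an attention-like network computes ReLU exactly with no $\frac14(L/d)^{1/4}$-privileged direction at all (Theorem 4.4). The lower bound rests on a structure theorem: outside its $\varepsilon$-privileged part, every nonlinearity is an affine map controlled by $O(\varepsilon^{-4})$ quadratic quantities (Theorem 3.3).

**Symmetry limits robustness:** Take polynomially many Gaussian points with random labels. One hidden ReLU layer classifies them all robustly at radius $\sqrt d/3$. A network with no $\varepsilon$-privileged direction has robust accuracy at most about one half once the radius is much larger than $\sqrt L/\varepsilon^2$ (Theorem 5.1). In particular, such networks are not universal at bounded depth in high dimension, even with one output.

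**Neurons or normalization:** For permutation-equivariant nonlinearities of the kinds used in practice, there are only two possibilities (Theorem 6.1). Either the full intertwiner group preserves the neuron axes, up to the all-ones direction, or the layer only shifts and rescales its input according to its mean and variance. Networks made of layers of the second kind need depth $\Omega(d)$ to approximate one ReLU layer.

## 2 Related work

Linear maps compatible with coordinatewise activations are classified in [WS96, God+22, Pac+24]. Yamins and Nayebi [YN26] deduce alignment of individual axes from affine alignment, mainly for ReLU and softplus. These works fix a type of activation and derive distinguished axes from it. We fix the function to be computed and leave the activation free. Optimizers can also distinguish a basis [ELO23]; we consider only the architecture.

Ganev, van Laarhoven and Walters [GLW21] prove that networks with radial activations are universal when the depth is unbounded. They also compress such networks to width at most $d+L$. This still leaves about $Ld^2$ parameters, so it does not obstruct computing a ReLU layer. Bird [Bir26] develops these activations as basis-independent replacements for neurons, and [Ni+24] studies the memorization power of layer normalization. The failure of universality in [FWW21, App. D] comes from constraining the linear layers to be equivariant, whereas ours are arbitrary. We know of no earlier expressivity bound stated in terms of the intertwiner group of a general nonlinearity.

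Attention heads are used to implement neurons in [HM23]. Our robustness setting follows the law of robustness of [BS21], which constrains the number of parameters. Theorem 5.1 holds for any number of parameters.

Several ideas in the proofs come from elsewhere. The description of orthogonally equivariant maps through Gram matrices is classical; see [Vil+21]. We use Gromov's Gaussian waist inequality [Gro03, Kla17] and Barvinok's comparison of norms on group orbits [Bar02]. Our treatment of finite groups follows the method of Collins [Col08]. Green [Gre20] used that structure theory to show that every finite orbit lies in a thin slab. We need a different statement: that some orbit is thin in a random direction, with a polynomial rate, for compact groups.

## 3 Symmetries of general nonlinearities

A *nonlinearity* of width $n$ is a continuous map $\sigma:\mathbb R^n\to\mathbb R^{n'}$ with $n'\le n$. A *network* $f$ of depth $L$ on $\mathbb R^d$ is given by
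$$h_0=x,\qquad h_l=\sigma_l(z_l)\quad(1\le l\le L),$$
where $z_l$ is an affine function of $(h_0,\dots,h_{l-1})$ and $f(x)$ is an affine function of $(h_0,\dots,h_L)$. Thus all skip connections are allowed, and each layer may use a different nonlinearity.

We write $|\cdot|$ for the Euclidean norm, $\Sigma_n$ for the permutation matrices, and $C,c,C_0,C_1$ for positive absolute constants. The values of $C$ and $c$ may change between lines. Proofs are collected in Appendix A.

### 3.1 Intertwiner groups and privileged directions

Following [God+22], define
$$G_\sigma=\{A\in GL_n(\mathbb R): \sigma\circ A=B\circ\sigma\text{ for some }B\in GL_{n'}(\mathbb R)\}.$$
Let $\mathcal F_\sigma$ be the span of the coordinate functions of $\sigma$. Then $G_\sigma$ is the stabilizer of $\mathcal F_\sigma$ under precomposition, so it is a closed subgroup. Hence $K_\sigma=G_\sigma\cap O(n)$ is compact.

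Every compact subgroup of $G_\sigma$ becomes orthogonal after a change of coordinates, which the incoming weights can absorb. Our results therefore apply to whichever compact group of intertwiners one prefers.

**Definition 3.1.** For a unit vector $v\in\mathbb R^n$ let
$$\iota_\sigma(v)=\mathbb E_u\max_{A\in K_\sigma}|\langle u,Av\rangle|,$$
where $u$ is uniform on the unit sphere. We call $v$ **$\varepsilon$-privileged** if $\iota_\sigma(v)\le\varepsilon$. Let $p_\varepsilon(\sigma)$ be the largest dimension of a subspace with a tight frame of $\varepsilon$-privileged vectors. This means that the orthogonal projection onto the subspace equals $\sum_i c_iv_iv_i^T$, with $c_i>0$ and each $v_i$ $\varepsilon$-privileged.

The quantity $\iota_\sigma(v)$ models the rotation experiment of [Bau+17, God+22]. It measures how well a random rotation of $v$ can be imitated by a symmetry of the layer. We use tight frames, which generalize orthonormal bases, because mere spanning would be too weak: small perturbations of one direction already span the whole space.

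### 3.2 Gates

**Definition 3.2.** The **gate number** $\nu(\sigma)$ is the least $m\ge1$ for which there is a map $s:\mathbb R^n\to\mathbb R^m$, with polynomial coordinates of degree at most two, such that $\sigma$ agrees with an affine map on each fiber of $s$. For a network, $\nu(f)=\sum_l\nu(\sigma_l)$.

The affine map may depend on the fiber in any way. Taking $s(x)=x$ shows that $\nu(\sigma)\le n$.

| Nonlinearity | $K_\sigma$ | $p_\varepsilon(\sigma)$ | $\nu(\sigma)$ |
|---|---|---|---|
| ReLU | $\Sigma_n$ | $n$ | $\Theta(n)$ |
| Radial, $\lambda(\lvert x\rvert)x$ | $O(n)$ | $0$ | $1$ |
| Layer normalization | $O(1)\times O(n-1)$ | $1$ | $\le2$ |
| $X\,\mathrm{ReLU}(X^TX)$, $X\in\mathbb R^{q\times m}$, $q\ge m$ | contains $O(q)$ | $0$ if $\varepsilon<(3m)^{-1/2}$ | $\le m(m+1)/2$ |

*Table 1: Examples, for fixed $\varepsilon\le1/4$ and large $n$. The lower bound for ReLU follows from Theorem 4.3, and the last row is treated in Appendix A.5.*

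### 3.3 Symmetric nonlinearities have few gates

**Theorem 3.3.** For every nonlinearity $\sigma$ and every $\varepsilon>0$,
$$\nu(\sigma)\le p_\varepsilon(\sigma)+C_0\,\varepsilon^{-4}.$$

The width does not appear in this bound. The main difficulty is that $K_\sigma$ can be any compact group, including a large finite one. The next result shows that only a classical factor of high rank can remove all privileged directions.

**Theorem 3.4.** Let $K\subseteq O(n)$ be a closed subgroup and $t\ge\sqrt n$ an integer. Suppose every simple ideal of the Lie algebra of $K$ has rank at most $t$. Then there is a unit vector $v$ with
$$\mathbb E_{x\sim N(0,I_n)}\max_{g\in K}|\langle x,gv\rangle|\le C_1\sqrt t .$$

**Remark 3.5.** Some bound on the output dimension $n'$ is necessary. The map listing all monomials of degree at most $k$ has $G_\sigma=GL_n(\mathbb R)$, and a single such layer is universal as $k\to\infty$.

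## 4 Intertwiner groups and approximation

A network with few gates is affine on a set that passes close to most inputs.

**Lemma 4.1.** For every network $f$ on $\mathbb R^d$ there is a nonempty set $Z$, the common zero set of at most $d$ polynomials of degree at most two, such that $f$ agrees with an affine map on $Z$ and
$$\mathbb E_{x\sim N(0,I_d)}\operatorname{dist}(x,Z)^2\le\min\{\nu(f),d\}.$$

For $F:\mathbb R^d\to\mathbb R^{d'}$, define its nonlinear variance by
$$\mathrm{NL}(F)=\min_{A,b}\ \mathbb E_{x\sim N(0,I_d)}|F(x)-Ax-b|^2 .$$

**Theorem 4.2.** Let $F$ be $1$-Lipschitz, and let $f$ be a network with $|f(x)-F(x)|\le\delta$ whenever $|x|\le4\sqrt d$. Then
$$\sqrt{\mathrm{NL}(F)}\le2\delta+10\sqrt{\nu(f)}.$$
In particular, every $\Lambda$-Lipschitz network satisfies $\mathrm{NL}(f)\le100\Lambda^2\nu(f)$.

Together with Theorem 3.3, this gives our main result.

**Theorem 4.3.** Let $f$ be a network of depth $L$ with $|f(x)-\mathrm{ReLU}(x)|\le\sqrt d/10$ whenever $|x|\le4\sqrt d$. Then $\nu(f)\ge10^{-4}d$, and
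$$\sum_{l=1}^Lp_\varepsilon(\sigma_l)\ge cd\qquad\text{for }\varepsilon=C(L/d)^{1/4}.$$

The order $d$ cannot be improved, since ReLU itself has width $d$. The order of $\varepsilon$ is also optimal.

**Theorem 4.4.** For all $1\le L\le d$ there is a network of depth $L$ that computes $\mathrm{ReLU}:\mathbb R^d\to\mathbb R^d$ exactly and has no $\frac14(L/d)^{1/4}$-privileged direction in any layer. If $L=1$ and $d$ is a square, width $4d$ suffices.

**Example 4.5.** Radial networks need depth $10^{-4}d$ to approximate a ReLU layer in this sense, whatever their widths and radial profiles. Depth $d$ suffices with $\sigma(z)=|z|z$, because the second coordinate of $\sigma(x_i,\eta)/\eta$ tends uniformly to $|x_i|$ as $\eta\to0$.

An attention head on $T$ tokens has at most $T^2$ gates, namely its scores, whatever the head dimension. At fixed context length, an attention-only network therefore needs $\Omega(d)$ heads in total.

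## 5 Intertwiner groups and robust classification

We now turn to networks with one output. Say that $f$ classifies $(x,y)\in\mathbb R^d\times\{\pm1\}$ *robustly at radius $\rho$* if $yf(x')>0$ whenever $|x'-x|\le\rho$.

**Theorem 5.1.** Let $d$ be sufficiently large and $d^C\le N\le e^{cd}$. Draw points $x_1,\dots,x_N\sim N(0,I_d)$ and uniform labels $y_1,\dots,y_N\in\{\pm1\}$, all independently. With probability at least $1-e^{-cd}$, both of the following hold.

1. A ReLU network with one hidden layer of width $N$ classifies every point robustly at radius $\sqrt d/3$.
2. For every network $f$ and all $\rho,\varepsilon>0$, the fraction of points classified robustly at radius $\rho$ is at most
$$\frac12+\frac1d+\frac{\nu(f)}{2\rho^2}\ \le\ \frac12+\frac1d+\frac{\sum_lp_\varepsilon(\sigma_l)+C_0L\varepsilon^{-4}}{2\rho^2}.$$

Any network that matches part 1 therefore has $\nu(f)\ge(d-2)/9$, and so has privileged directions as in Theorem 4.3. This applies to every sufficiently accurate uniform approximation of the ReLU network in part 1. Hence, for large $d$, networks with $\nu(f)\le d/10$ are not universal approximators of scalar functions. This class includes all radial networks of depth at most $d/10$.

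## 6 When the privileged directions are neurons

Many nonlinearities, including softmax and the softmax linear unit $x\odot\operatorname{softmax}(x)$ of [Elh+22], are not coordinatewise but do commute with permutations. For these we can identify the distinguished directions and treat the full group $G_\sigma$.

Write $\mathbf 1$ for the all-ones vector and $\bar x$ for the mean of the coordinates of $x$. A *normalization layer* is a map
$$\sigma(x)=a\cdot(x-\bar x\mathbf 1)+b\,\mathbf 1,$$
where the scalars $a,b$ depend only on $\bar x$ and $|x-\bar x\mathbf 1|$.

**Theorem 6.1.** Let $n\ge10$, and let $\sigma:\mathbb R^n\to\mathbb R^n$ be continuous and commute with $\Sigma_n$. Let $G=K_\sigma$, or let $G=G_\sigma$ if this group has finitely many connected components. Exactly one of the following holds.

1. $G$ acts on one of the spaces $\mathbb R^n$, $\mathbf 1^\perp$, $\mathbb R^n/\mathbb R\mathbf 1$. For some $\tau\in\mathbb R$, it permutes the $n$ lines in that space spanned by $e_i+\tau\mathbf 1$, possibly together with the line $\mathbb R\mathbf 1$.
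2. $\sigma$ is a normalization layer.

The group $G_\sigma$ has finitely many components whenever $\sigma$ is definable in an o-minimal structure, since it is then definable too. This covers every map given by a finite formula in arithmetic operations, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$ [Dri98, Wil99].

The adjustments involving $\mathbf 1$ cannot simply be omitted. Conjugating ReLU by $I+\tau\mathbf 1\mathbf 1^T$ shifts its axes, and softmax is invariant under every shear $x\mapsto x+\langle u,x\rangle\mathbf 1$.

Theorem 6.1 extends the link between intertwiners and the activation basis in [God+22, Theorem 3.3] to this whole class. It is easy to apply. For a normalization layer, the $n$ points $(x_i,\sigma(x)_i)$ are collinear for every $x$. A single input where they are not places $\sigma$ in case 1, as happens for softmax and the softmax linear unit.

A normalization layer has at most two gates, so we obtain the following.

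**Corollary 6.2.** Suppose the network in Theorem 4.3 consists of layers as in Theorem 6.1. Then the layers in case 1 have total width at least $10^{-4}d-2L$.

## 7 Limitations

Our results concern exact symmetries of an architecture. They show that distinguished directions must exist, but not that training gives them meaning. For general nonlinearities we treat compact groups of intertwiners; noncompact groups are handled only in the permutation-equivariant case. The approximation bounds are uniform, and their mean-square form in Theorem 4.2 depends on the Lipschitz constant of the network. Theorem 3.4, and hence Theorem 3.3, uses the classification of finite simple groups. We have not optimized constants.

## 8 Conclusion

Privileged directions are forced by what a network computes. At depth $L$ they can be blurred to correlation of order $(L/d)^{1/4}$ with a random direction, but no further, if the network is to imitate a ReLU layer or classify random data as robustly as a ReLU network. Among nonlinearities that treat coordinates alike, the only way to lose the activation basis is to use a normalization layer.

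## References

- [Asc00] M. Aschbacher. *Finite Group Theory*, 2nd ed. Cambridge, 2000.
- [Bar02] A. Barvinok. Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.* 2, 2002.
- [Bau+17] D. Bau, B. Zhou, A. Khosla, A. Oliva, A. Torralba. Network dissection. CVPR, 2017.
- [Bir26] G. Bird. Isotropic activation functions enable deindividuated neurons and adaptive topologies. arXiv:2602.23405.
- [BS21] S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.
- [Col08] M. Collins. Bounds for finite primitive complex linear groups. *J. Algebra* 319, 2008.
- [DM96] J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.
- [Dri98] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- [Elh+21] N. Elhage et al. A mathematical framework for transformer circuits. Transformer Circuits, 2021.
- [Elh+22] N. Elhage et al. Softmax linear units. Transformer Circuits, 2022.
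- [ELO23] N. Elhage, R. Lasenby, C. Olah. Privileged bases in the transformer residual stream. Transformer Circuits, 2023.
- [FH91] W. Fulton, J. Harris. *Representation Theory*. Springer, 1991.
- [FWW21] M. Finzi, M. Welling, A. G. Wilson. A practical method for constructing equivariant multilayer perceptrons for arbitrary matrix groups. arXiv:2104.09459.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.
- [GLW21] I. Ganev, T. van Laarhoven, R. Walters. Universal approximation and model compression for radial neural networks. arXiv:2107.02550.
- [God+22] C. Godfrey, D. Brown, T. Emerson, H. Kvinge. On the symmetries of deep learning models and their internal representations. NeurIPS, 2022.
- [Gre20] B. Green. On the width of transitive sets: bounds on matrix coefficients of finite groups. *Duke Math. J.* 169, 2020.
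- [Gro03] M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA* 13, 2003.
- [HM23] R. Huben, V. Morris. Attention-only transformers and implementing MLPs with attention heads. Preprint, 2023.
- [Hum90] J. Humphreys. *Reflection Groups and Coxeter Groups*. Cambridge, 1990.
- [Kla17] B. Klartag. Convex geometry and waist inequalities. *GAFA* 27, 2017.
- [LS74] V. Landazuri, G. Seitz. On the minimal degrees of projective representations of the finite Chevalley groups. *J. Algebra* 32, 1974.
- [Ni+24] Y. Ni, Y. Guo, J. Jia, L. Huang. On the nonlinearity of layer normalization. ICML, 2024.
- [Pac+24] M. Pacini, X. Dong, B. Lepri, G. Santin. A characterization theorem for equivariant networks with point-wise activations. arXiv:2401.09235.
- [Ras77] R. Rasala. On the minimal degrees of characters of $S_n$. *J. Algebra* 45, 1977.
- [Sch11] I. Schur. Über die Darstellung der symmetrischen und der alternierenden Gruppe durch gebrochene lineare Substitutionen. *J. Reine Angew. Math.* 139, 1911.
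- [Vil+21] S. Villar, D. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal. NeurIPS, 2021.
- [Wil99] A. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.* 5, 1999.
- [WS96] J. Wood, J. Shawe-Taylor. Representation theory and invariant neural networks. *Discrete Appl. Math.* 69, 1996.
- [YN26] D. Yamins, A. Nayebi. Contravariance theory: strong alignment for minimal solutions to hard tasks. arXiv:2607.08561.

## A Proofs

### A.1 Small representations

**Lemma A.1.** There is an absolute constant $r_0\ge9$ with the following property. Consider a simple complex Lie algebra of rank $r\ge r_0$. It is classical, with natural module $M$ satisfying $r<\dim M\le2r+1$. Each of its nontrivial irreducible modules of dimension at most $r^{5/2}$ is either

- $M$ or $M^*$; or
- of dimension at least $r^2/2$, with a highest weight vector $a\otimes b$ or $a\otimes b-b\otimes a$, where $a,b\in M\cup M^*$.

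*Proof.* This is a standard consequence of Weyl's dimension formula [FH91, §24], which is increasing in each coordinate of the highest weight. The listed modules have highest weights $\omega_1,\omega_2,2\omega_1$, together with their duals and $\omega_1+\omega_r$ in type $A$.

Every other nonzero dominant weight is, coordinatewise and up to duality, at least one of the following: a remaining fundamental weight, $3\omega_1$, $\omega_1+\omega_2$, $2\omega_2$, or, in type $A$, $2\omega_1+\omega_r$, $\omega_2+\omega_r$, $\omega_2+\omega_{r-1}$. Each of these has dimension at least $cr^3$. ∎

**Lemma A.2.** Suppose a finite nonabelian simple group $S$ has a nontrivial irreducible projective representation on $\mathbb C^m$. Then $|\mathrm{Out}\,S|\le e^{C\sqrt m}$, and some line in $\mathbb C^m$ has an $S$-orbit of size at most $e^{C\sqrt m}$.

*Proof.* We use the classification of finite simple groups. Any finite list of groups can be absorbed into $C$.

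If $S$ is of Lie type, of rank $r$ over $\mathbb F_q$, then $m\ge q^{cr}$ by [LS74], while $|\mathrm{Aut}\,S|\le q^{Cr^2}$. Thus $|\mathrm{Aut}\,S|\le e^{C\log^2m}$, which proves both claims.

Let $S$ be the alternating group on $q$ letters, with $q$ large, so that $|\mathrm{Out}\,S|=2$. If $m\ge q^{5/2}$, then $|S|\le e^{q\log q}\le e^{C\sqrt m}$.

Suppose $m<q^{5/2}$. Faithful representations of the double cover have degree exponential in $q$ [Sch11], so our representation is an ordinary one. It occurs in an irreducible representation of $\Sigma_q$ of degree at most $2m$. By [Ras77], those of degree less than $q(q-1)(q-5)/6$ have a partition whose first row or column has length at least $q-2$. So our representation is a summand of the permutation module on ordered pairs. A nonzero projection of a basis vector has at most $q^2\le(m+1)^2$ images. ∎

### A.2 Finite groups

An irreducible representation is *primitive* if it is not a direct sum of two or more nonzero subspaces permuted by the group. By Clifford's theorem, its restriction to any normal subgroup is then isotypic.

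**Lemma A.3.** For every group $K\subseteq U(n)$ there is a nonzero subspace $U\subseteq\mathbb C^n$ whose stabilizer has index at most $n$ and acts primitively on $U$.

*Proof.* Among nonzero subspaces $U$ with at most $n/\dim U$ images under $K$, choose one of least dimension. Such subspaces exist, since $\mathbb C^n$ is one. A nonzero proper subspace of $U$ invariant under the stabilizer would contradict minimality. If the stabilizer permuted $b\ge2$ summands of $U$, each would have dimension $\dim U/b$ and at most $bn/\dim U$ images, again a contradiction. ∎

**Lemma A.4.** Every finite group $\Gamma\subseteq GL_n(\mathbb C)$ has an orbit of lines of size at most $e^{C\sqrt n}$.

*Proof.* We may take $\Gamma$ unitary. By Lemma A.3, at the cost of a factor $n$, we may also assume it is primitive, with $n\ge2$. Every abelian normal subgroup is then contained in the scalar subgroup $Z$.

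Let $\Phi$ be the Fitting subgroup. Its center is $Z$. It has nilpotency class at most two, since otherwise the penultimate nontrivial term of its lower central series would be abelian, normal and noncentral. So every element of $\Phi\setminus Z$ is conjugate to a different scalar multiple of itself, and has trace zero. Coset representatives of $\Phi/Z$ are therefore orthogonal matrices with respect to the trace inner product, and $|\Phi/Z|\le n^2$.

The group $\Phi/Z$ has at most $2\log_2n$ generators, and $|\mathrm{Hom}(\Phi/Z,Z)|\le n^2$. Hence $\Phi$ has at most $e^{C\log^2n}$ automorphisms fixing $Z$ pointwise.

Let $Y$ be the central product of the quasisimple components $Y_1,\dots,Y_k$ of $\Gamma$, with simple quotients $S_1,\dots,S_k$. The generalized Fitting subgroup $\Phi Y$ contains its centralizer [Asc00, §31], so this centralizer is $Z$. Since $Y$ is perfect, $\mathrm{Aut}\,Y$ embeds in $\mathrm{Aut}(\prod_jS_j)$. Letting $\Gamma/Z$ act on $\Phi$ and $Y$ by conjugation gives
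$$[\Gamma:ZY]\le e^{C\log^2n}\,k!\prod_j|\mathrm{Out}\,S_j|.$$

The restriction to $Y$ is isotypic, so an irreducible $Y$-submodule is faithful. It has the form $\bigotimes_jU_j$, where $U_j$ is an irreducible $Y_j$-module of dimension $n_j\ge2$. Thus $\prod_jn_j\le n$ and $k\le\log_2n$. Every $n_j$ except the largest is at most $\sqrt n$, so
$$\sum_j\sqrt{n_j}\le\sqrt n+n^{1/4}\log_2n\le C\sqrt n.$$
Take the tensor product of the lines given by Lemma A.2, or any line if $k=0$. Its orbit has size at most $[\Gamma:ZY]\prod_je^{C\sqrt{n_j}}\le e^{C\sqrt n}$. ∎

### A.3 Proof of Theorem 3.4

For $v\in\mathbb C^n$ put
$$D_t(v)=\dim\operatorname{span}\{(gv)^{\otimes t}:g\in K\}.$$
We first find $v\ne0$ with $D_t(v)\le e^{Ct}$, and then convert this into the required bound.

**Separating the identity component.** Passing to a subgroup of index at most $n\le t^2$ changes $D_t$ by at most that factor. For this part of the proof, Lemma A.3 therefore lets us assume that $K$ acts faithfully and primitively on a complex space $U$ with $\dim U\le t^2$. The hypothesis on ranks is preserved.

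The restriction to the identity component $K^0$ is isotypic. So $U=U_0\otimes U_1$, where $K^0$ acts irreducibly on $U_0$ and trivially on $U_1$. Each $g\in K$ normalizes the algebra $\mathrm{End}(U_0)\otimes I$ spanned by $K^0$. Hence $g=g_0\otimes g_1$, with factors unique up to scalars.

The projective action on $U_1$ factors through the finite group $K/K^0$. Applying Lemma A.4 to the preimage of this action in $SL(U_1)$ gives $v_1\in U_1$ whose line has at most $e^{Ct}$ images.

Let $\mathfrak g$ be the complexified derived Lie algebra of $K^0$. Then $U_0=V(\lambda)$ is an irreducible $\mathfrak g$-module. Let $v_0$ be a highest weight vector. Each $g_0$ normalizes $\mathfrak g$, so $g_0v_0$ spans the unique line stable under some Borel subalgebra. Since $K^0$ is transitive on Borel subalgebras, $g_0v_0\in\mathbb C K^0v_0$. All the vectors $(g_0v_0)^{\otimes t}$ therefore lie in the module $V(t\lambda)$ generated by $v_0^{\otimes t}$. Thus
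$$D_t(v_0\otimes v_1)\le e^{Ct}\dim V(t\lambda).$$

**Bounding $\dim V(t\lambda)$.** This dimension is a product over the simple ideals of $\mathfrak g$. Weyl's formula reads
$$\dim V(t\lambda)=\prod_{\alpha>0}(1+ta_\alpha),\qquad a_\alpha=\frac{\langle\lambda,\alpha^\vee\rangle}{\operatorname{ht}(\alpha^\vee)},\qquad\prod_{\alpha>0}(1+a_\alpha)\le t^2 .$$

Put $R=\max\{r_0,t^{4/5}\}$. In ideals of rank at most $R$, all heights are at most $4R$. Each nonzero $a_\alpha$ there satisfies $\log(1+a_\alpha)\ge1/(8R)$, so there are at most $16R\log t$ of them. Since $1+ta\le t(1+a)$, these ideals together contribute at most
$$t^{2+16R\log t}\le e^{Ct}.$$

There are at most two ideals of rank $r>R$, since three would force $\dim U_0>t^{12/5}$. For each of them $t^2<r^{5/2}$, so Lemma A.1 applies. The orbit of its highest weight vector lies in the image of a polynomial map of degree at most two in at most $4r+2\le6t$ variables. The $t$-th tensor powers of these vectors span a space of dimension at most $\binom{8t}{2t}\le2^{8t}$. This proves $D_t(v)\le e^{Ct}$ for $v=v_0\otimes v_1$.

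**From dimension to correlation.** We return to the original group, normalize $|v|=1$, and use the argument of [Bar02]. Linear functionals of $(gv)^{\otimes t}$ form a space of functions on $K$ that has dimension $D_t(v)$ and is invariant under left translation. For a basis $\varphi_i$ orthonormal under Haar probability measure, $\sum_i|\varphi_i|^2$ is invariant, and so equals $D_t(v)$. By Cauchy–Schwarz, every $\varphi$ in this space satisfies $\max|\varphi|^2\le D_t(v)\int|\varphi|^2$.

Apply this to $\varphi(g)=(x^Tgv)^t$. For a complex unit vector $w$, the variable $|x^Tw|^2$ is a convex combination of two squared standard Gaussians, so its $t$-th moment is at most $(2t)^t$. Hence
$$\mathbb E\max_g|x^Tgv|\le\big(D_t(v)(2t)^t\big)^{1/2t}\le C\sqrt t .$$
One of $\operatorname{Re}v$ and $\operatorname{Im}v$ has norm at least $1/\sqrt2$. Since $x$ and $g$ are real, normalizing that vector proves the theorem. ∎

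### A.4 Proof of Theorem 3.3

**Lemma A.5.** Let $H=\prod_jSO(q_j)\subseteq G_\sigma$ act on $\mathbb R^n\cong V_0\oplus\bigoplus_j\mathbb R^{q_j\times m_j}$, trivially on $V_0$ and by left multiplication on the matrices, where $q_j\ge m_j+2$. Suppose $\mathcal F_\sigma$ is a sum of trivial modules and natural modules $\mathbb R^{q_j}$. Then $\sigma$ agrees with an affine map on each fiber of
$$s(x_0,X_1,X_2,\dots)=(x_0,X_1^TX_1,X_2^TX_2,\dots).$$

*Proof.* Matrices with the same Gram matrix differ by an orthogonal transformation. It can be chosen with determinant one because $m_j<q_j$. So the fibers of $s$ are the $H$-orbits.

Every function in $\mathcal F_\sigma$ is a linear combination of invariant functions and coordinates of equivariant maps $\psi:\mathbb R^n\to\mathbb R^{q_j}$. Invariant functions are constant on orbits.

Fix a point $x$ and an equivariant map $\psi$. The stabilizer of $x$ contains all rotations of the orthogonal complement of the columns of $X_j$, and this complement has dimension at least two. These rotations fix $\psi(x)$, so $\psi(x)=X_jw$ for some $w\in\mathbb R^{m_j}$. Then $\psi(hx)=(h_jX_j)w$ for all $h\in H$, which is linear along the orbit. ∎

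*Proof of Theorem 3.3.* If $\varepsilon\ge1$ then $p_\varepsilon(\sigma)=n$, so assume $\varepsilon<1$. Put $t=\lfloor\varepsilon^2n/(2C_1^2)\rfloor$. If $t<r_0\sqrt n$, then $n\le C\varepsilon^{-4}$ and the bound $\nu(\sigma)\le n$ suffices. So assume $t\ge r_0\sqrt n$.

Let $\mathfrak s$ be the sum of the simple ideals of rank greater than $t$ in the Lie algebra of $K_\sigma$. Let $V_0\subseteq\mathbb R^n$ be the subspace annihilated by $\mathfrak s$. Since $K_\sigma$ normalizes $\mathfrak s$, it preserves $V_0$.

**The subspace $V_0$ is privileged.** Write $V_0$ as an orthogonal sum of irreducible $K_\sigma$-modules $E$. The image of $K_\sigma$ on each $E$ has no simple ideal of rank greater than $t$. Also $\mathbb E|x|\ge\sqrt{n/2}$ for a standard Gaussian vector in $\mathbb R^n$. So Theorem 3.4 gives a unit vector $v\in E$ with
$$\iota_\sigma(v)=\frac{\mathbb E\max_g|\langle x,gv\rangle|}{\mathbb E|x|}\le C_1\sqrt{2t/n}\le\varepsilon .$$
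Every $gv$ is then $\varepsilon$-privileged.

The operator $\int(gv)(gv)^T\,dg$ is symmetric and commutes with $K_\sigma$, so it is a positive multiple of the projection onto $E$. By Carathéodory's theorem, the integral is a finite convex combination. Summing over the modules $E$ gives $\dim V_0\le p_\varepsilon(\sigma)$.

**The complement needs few gates.** Each simple ideal of $\mathfrak s$ is $\mathfrak{so}(q_j)$, $\mathfrak{su}(q_j)$ or $\mathfrak{sp}(q_j)$, with $q_j>t$. Its real matrices form a subalgebra $\mathfrak{so}(q_j)$. On this subalgebra, the natural module and its dual restrict to one or two copies of $\mathbb C^{q_j}$.

Both $\mathbb C^n$ and $\mathcal F_\sigma\otimes\mathbb C$ have dimension at most $n\le t^2/81$. An irreducible $\mathfrak s$-submodule of either is a tensor product over the ideals. At most one factor is nontrivial, since two would give dimension greater than $t^2$. By Lemma A.1, that factor is a natural module or its dual.

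Real modules are determined by their complexifications. So under $\bigoplus_j\mathfrak{so}(q_j)$, both $\mathbb R^n$ and $\mathcal F_\sigma$ are sums of trivial and natural modules. In particular,
$$\mathbb R^n\cong V_0\oplus\bigoplus_j\mathbb R^{q_j\times m_j},\qquad\sum_jm_j\le n/t\le t/81 .$$
The corresponding connected subgroup of $K_\sigma$ satisfies the hypotheses of Lemma A.5. Hence
$$\nu(\sigma)\le\dim V_0+\sum_jm_j^2\le p_\varepsilon(\sigma)+(n/t)^2\le p_\varepsilon(\sigma)+16C_1^4\varepsilon^{-4}.\qquad∎$$

### A.5 Proofs for Section 4

Write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$. Gromov's waist inequality ([Gro03]; [Kla17, Theorem 1.1]) states that, for $1\le m\le d$, every continuous map $s:\mathbb R^d\to\mathbb R^m$ has a fiber $Z$ with
$$\gamma_d\{x:\operatorname{dist}(x,Z)\le\rho\}\ge\gamma_m\{w:|w|\le\rho\}\quad\text{for all }\rho>0.$$
In particular, $\mathbb E\operatorname{dist}(x,Z)^2\le m$.

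*Proof of Lemma 4.1.* If $\nu(f)\ge d$, take $Z=\{0\}$. Otherwise let $s_l$ be a gate map for $\sigma_l$, and apply the waist inequality to the continuous map
$$x\mapsto\big(s_1(z_1(x)),\dots,s_L(z_L(x))\big)\in\mathbb R^{\nu(f)}.$$
Let $Z$ be the resulting fiber, lying over $(w_1,\dots,w_L)$. Let $Z_l$ be the set defined by the first $l$ of these conditions, with $Z_0=\mathbb R^d$.

Suppose $h_0,\dots,h_{l-1}$ agree with affine maps on $Z_{l-1}$. Then $z_l$ agrees there with an affine map $a_l$, and
$$Z_l=Z_{l-1}\cap\{x:s_l(a_l(x))=w_l\}.$$
This adds $\nu(\sigma_l)$ equations of degree at most two. On $Z_l$, the vector $z_l$ stays in one fiber of $s_l$, so $h_l$ also agrees with an affine map. Induction finishes the proof. ∎

*Proof of Theorem 4.2.* Let $m=\min\{\nu(f),d\}$ and take $Z$ from Lemma 4.1. Let $\mathcal P$ be the graph of an affine map that agrees with $f$ on $Z$. It is an affine subspace of dimension $d$. The function
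$$\Delta(x)=\operatorname{dist}\big((x,F(x)),\mathcal P\big)$$
is $\sqrt2$-Lipschitz.

By Markov's inequality, with probability at least $1/2$ we have both $|x|\le2\sqrt d$ and $\operatorname{dist}(x,Z)\le2\sqrt m$. A nearest point $z\in Z$ then satisfies $|z|\le4\sqrt d$. Comparing $(x,F(x))$ with $(z,f(z))\in\mathcal P$ gives $\Delta(x)\le2\sqrt{2m}+\delta$. So $\Delta$ has a median $\mu\le2\sqrt{2m}+\delta$.

The Gaussian Poincaré inequality gives $\operatorname{Var}\Delta\le2$. A median lies within one standard deviation of the mean, so $\mathbb E(\Delta-\mu)^2\le4$. Therefore
$$(\mathbb E\Delta^2)^{1/2}\le\delta+2\sqrt{2m}+2\le\delta+5\sqrt m .$$

It remains to show that $\mathrm{NL}(F)\le4\,\mathbb E\Delta^2$. Write $F(x)=Ax+b+R(x)$, with $R$ orthogonal to affine functions. Then $A=\mathbb E\nabla F$ has operator norm at most one. Also $\operatorname{Cov}R\preceq\operatorname{Cov}F\preceq I$ by the Poincaré inequality.

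The shear $T(x,y)=(x,y-Ax)$ has norm at most two, and $T(x,F(x))$ has covariance $I_d\oplus\operatorname{Cov}R$. Its mean squared distance to any affine subspace of dimension $d$ is at least the sum of all but the $d$ largest eigenvalues of this covariance. That sum is $\operatorname{tr}\operatorname{Cov}R=\mathrm{NL}(F)$. Applying this to $T\mathcal P$ proves the claim.

For the last assertion of the theorem, apply the first to the network $f/\Lambda$, with $F=f/\Lambda$ and $\delta=0$. ∎

*Proof of Theorem 4.3.* Since $\mathrm{ReLU}(u)=(u+|u|)/2$, we have $\mathrm{NL}(\mathrm{ReLU})=(1-2/\pi)d/4>0.09d$. Theorem 4.2 gives $0.3\sqrt d\le0.2\sqrt d+10\sqrt{\nu(f)}$, so $\nu(f)\ge10^{-4}d$. Now sum Theorem 3.3 over the layers, with $\varepsilon^4=2\cdot10^4C_0L/d$. This gives $\sum_lp_\varepsilon(\sigma_l)\ge d/(2\cdot10^4)$. ∎

*Proof of Theorem 4.4.* For $q\ge m$, let $\sigma(X)=X\,\mathrm{ReLU}(X^TX)$ on $\mathbb R^{q\times m}$, with ReLU applied entrywise. It commutes with left multiplication by $O(q)$. We first bound $\iota_\sigma$ from below.

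Let $v$ have Frobenius norm one, and let $X$ be standard Gaussian. Take polar decompositions $X=OP$ and $v=O'Q$, where $O,O'$ have orthonormal columns and $P,Q\succeq0$. Some $A\in O(q)$ satisfies $AO'=O$, and then $\langle X,Av\rangle=\operatorname{tr}(PQ)$.

By rotation invariance, $\mathbb EP=\alpha I$ for a scalar $\alpha$. We have $\mathbb E\operatorname{tr}P^2=qm$ and $\mathbb E\operatorname{tr}P^4=qm(q+m+1)\le3q^2m$. Hölder's inequality gives
$$qm\le(\alpha m)^{2/3}(3q^2m)^{1/3},$$
so $\alpha\ge\sqrt{q/3}$. Since $\operatorname{tr}Q\ge1$ and $\mathbb E|X|\le\sqrt{qm}$, it follows that $\iota_\sigma(v)\ge(3m)^{-1/2}$.

Now take $a=\lceil\sqrt{d/L}\rceil$ and $q=m=2a$. For $Y\in\mathbb R^{a\times a}$, the lower right block of
$$\sigma\begin{pmatrix}I&Y\\I&0\end{pmatrix}$$
is $\mathrm{ReLU}(Y)$. So $L$ such layers, connected to the input and output by skip connections, compute $La^2\ge d$ ReLUs. Each has width $4a^2$, and every direction satisfies
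$$\iota_\sigma(v)\ge(6a)^{-1/2}\ge12^{-1/2}(L/d)^{1/4}>\tfrac14(L/d)^{1/4}.\qquad∎$$

### A.6 Proof of Theorem 5.1

**Part 1.** For small enough $c$, Gaussian concentration and a union bound give $0.9d\le|x_i|^2\le1.1d$ and $|\langle x_i,x_j\rangle|\le0.1d$ for all $i\ne j$, except with exponentially small probability. Consider the network
$$x\mapsto\sum_jy_j\,\mathrm{ReLU}\big(\langle x_j,x\rangle-d/2\big).$$
A perturbation of norm at most $\sqrt d/3$ changes each inner product by less than $0.35d$. So on the ball of that radius around $x_i$, exactly the $i$-th neuron is active.

**Part 2.** For polynomials $q_1,\dots,q_d$ of degree at most two, an affine function $a$ and $\rho>0$, let
$$T=\{(x,y):\exists z\in\mathbb R^d,\ |z-x|^2\le\rho^2,\ q_1(z)=\dots=q_d(z)=0,\ y\,a(z)\le0\}.$$
Goldberg and Jerrum [GJ95, §2] show that a family defined by a first-order formula over the reals has polynomial VC dimension if the formula has boundedly many quantifier blocks and its length, degrees and number of variables are polynomial. Our formula has one block of $d$ quantified variables, $O(d^3)$ parameters, and $d+2$ conditions of degree at most three. So the sets $T$ have VC dimension $d^{O(1)}$.

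By the Vapnik–Chervonenkis inequality, for $N\ge d^C$ the empirical measure of every such $T$ is within $1/d$ of its probability, except with probability at most $e^{-d}$.

Given $f$, choose the $q_j$ and $a$ from Lemma 4.1. No point of $T$ is classified robustly at radius $\rho$, because $f=a$ on $Z$. If $\operatorname{dist}(x,Z)\le\rho$, then $(x,y)\in T$ for at least one of the two labels. Markov's inequality gives
$$\mathbb P(T)\ge\tfrac12\big(1-\nu(f)/\rho^2\big).$$
This proves the first bound. The second follows from Theorem 3.3. ∎

### A.7 Proof of Theorem 6.1

Let $U=\mathbf 1^\perp$ and $J=\mathbf 1\mathbf 1^T$, and let $\mathfrak g$ be the Lie algebra of $G$. A normalization layer commutes with $SO(U)$, which moves each line in case 1 through infinitely many positions. So the two cases are mutually exclusive.

Under conjugation by $\Sigma_n$,
$$\mathfrak{gl}_n=\operatorname{span}(I,J)\oplus(U\otimes\mathbb R^3)\oplus\mathcal S\oplus\mathfrak{so}(U).$$
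Here $\mathcal S$ consists of the symmetric matrices with zero diagonal and zero row sums, and $u\otimes(\alpha,\beta,\gamma)$ corresponds to
$$X_u=\alpha\operatorname{diag}(u)+\beta\,u\mathbf 1^T+\gamma\,\mathbf 1u^T .$$
The modules $U$, $\mathcal S$ and $\mathfrak{so}(U)$ are absolutely irreducible, with partitions $(n-1,1)$, $(n-2,2)$ and $(n-2,1,1)$. Since $\Sigma_n\subseteq G$, the algebra $\mathfrak g$ is the sum of its intersections with the four displayed summands.

**The normalization case.** Suppose $\mathfrak g\supseteq\mathfrak{so}(U)$. For $n\ge10$, the only irreducible representations of $SO(n-1)$ of dimension at most $n$ are the trivial and natural ones. By Lemma A.5, $\sigma$ agrees with an affine map on each sphere
$$\{\mu\mathbf 1+u:u\in U,\ |u|=\rho\}.$$
For $\rho>0$ this affine function of $u$ is unique, so it commutes with $\Sigma_n$. Schur's lemma gives it the form $au+b\mathbf 1$. For $\rho=0$, the value of $\sigma$ is fixed by $\Sigma_n$. Thus $\sigma$ is a normalization layer.

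From now on assume $\mathfrak g\cap\mathfrak{so}(U)=0$.

**The remaining Lie algebras.** Commutators of elements of $\mathcal S$ lie in $\mathfrak{so}(U)$. They do not all vanish, because commuting symmetric matrices span a space of dimension at most $n<\dim\mathcal S$. Hence $\mathfrak g\cap\mathcal S=0$.

Write $\mathfrak g\cap(U\otimes\mathbb R^3)=U\otimes\mathcal M$. For fixed $(\alpha,\beta,\gamma)$, direct multiplication gives
$$[X_u,X_v]=(\alpha\beta+\alpha\gamma+n\beta\gamma)(uv^T-vu^T).$$
So the nondegenerate form $\alpha\beta+\alpha\gamma+n\beta\gamma$ vanishes on $\mathcal M$, which forces $\dim\mathcal M\le1$.

Suppose $\mathcal M$ is spanned by $(1,\beta,\gamma)$. Then $T=I+\gamma J$ has inverse $I+\beta J$, and $X_u=T\operatorname{diag}(u)T^{-1}$. Thus $T^{-1}\mathfrak gT$ is the sum of the traceless diagonal matrices and a subspace of $\operatorname{span}(I,J)$. All these matrices are symmetric, whereas $[J,\operatorname{diag}(u)]$ is antisymmetric and nonzero for $u\neq0$. So that subspace lies in $\mathbb RI$. The common eigenlines of $\mathfrak g$ are therefore exactly those spanned by $Te_i=e_i+\gamma\mathbf 1$. The group $G$ permutes them, which is case 1.

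In each remaining situation, $G$ acts on a space $E\in\{\mathbb R^n,U,\mathbb R^n/\mathbb R\mathbf 1\}$ on which $\mathfrak g$ acts by scalars:

- If $\mathcal M=\mathbb R(0,1,0)$, the nilpotent matrices in $\mathfrak g$ are the $u\mathbf 1^T$. Then $G$ preserves the sum of their images, and we take $E=U$.
- If $\mathcal M=\mathbb R(0,0,1)$, the same argument shows that $G$ preserves $\mathbb R\mathbf 1$. We take $E=\mathbb R^n/\mathbb R\mathbf 1$.
- If $\mathcal M=0$ and $\mathfrak g\not\subseteq\mathbb RI$, then $U$ is the $(n-1)$-dimensional eigenspace of every nonscalar element of $\mathfrak g$. We take $E=U$.
- If $\mathfrak g\subseteq\mathbb RI$, we take $E=\mathbb R^n$.

**The finite part.** Rescale each $g|_E$ by a positive scalar so that its determinant is $\pm1$. This defines a homomorphism that is trivial on the identity component of $G$. Its image $\Gamma$ is therefore finite, and it contains $\Sigma_n$. Fix a $\Gamma$-invariant inner product on $E$.

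The $\Gamma$-conjugates of a transposition generate a normal reflection subgroup $W$, whose irreducible factors are permuted transitively by $\Gamma$. One factor contains $\Sigma_n$ and has rank at least $n-1>\frac12\dim E$, so it is the only factor. If its roots do not span $E$, then $E=\mathbb R^n$ and they span $U$. In that case $G$ preserves $U$, and we replace $E$ by $U$.

Now $W$ is irreducible of rank $r=\dim E\ge9$, so it has type $A_r$, $B_r$ or $D_r$ [Hum90, Ch. 2]. In type $A$, its orthogonal normalizer is $\pm W$, which permutes the $r+1$ lines through the vertices of a simplex. In types $B$ and $D$, the normalizer is the group of signed permutations of $r$ axes. In all cases, $G$ permutes a set of at most $n+1$ lines spanning $E$.

The alternating group cannot fix all these lines, since it is perfect and would then act trivially on $E$. The subgroups of $\Sigma_n$ of index at most $n+1$ are $\Sigma_n$, the alternating group and the point stabilizers [DM96, §5.2]. So there is an orbit of $n$ lines, the $i$-th of which is preserved by the stabilizer of $i$.

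The alternating subgroup of that stabilizer is perfect, so it fixes the $i$-th line pointwise. Hence this line comes from $\operatorname{span}(e_i,\mathbf 1)$. It is not fixed by $\Sigma_n$, so it is spanned by $e_i+\tau\mathbf 1$, with the same $\tau$ for all $i$ by symmetry. Any remaining line is fixed by $\Sigma_n$, and so equals $\mathbb R\mathbf 1$. This is case 1. ∎
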